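# Quantifying the Privacy Risk of the Trailing Digits of a Bayesian Network

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian network is published as tables of probabilities, each cut off after some number of digits. Existing analyses of tracing (membership inference) attacks on these models ignore the cutoff and measure the risk by the number of parameters $C(G)$. Digits far below the sampling error do not make the model more accurate, and one might expect them to be harmless.

We determine the power of the optimal attack as a function of the precision. Suppose a sparse, weakly dependent network with generic parameters is trained on $n$ records and printed to $\gamma\log_{10}n$ decimals. When the dimension is proportional to $n$, the optimal ROC curve is that of a Gaussian shift of size $\sqrt{C_\gamma(G)/n}$. Here $C_\gamma(G)$ is an integer-valued **staircase** in $\gamma$, computed from the graph by a submodular minimization. It equals $C(G)$ for $1/2<\gamma\le1$. It rises further exactly when the graph has a v-structure, can have arbitrarily many steps, and can end arbitrarily close to $2C(G)$ in ratio.

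## 1 Introduction

How many digits of a learned model is it safe to publish? We study this question for tracing attacks, in which an adversary holds a record and decides from the released model whether the record was used in training. The attack is judged by its power $\beta$ (true positive rate) at a given error $\alpha$ (false positive rate).

For $m$ independent frequencies computed from $n$ records, Sankararaman et al. [2] obtained the trade-off $z_\alpha+z_{1-\beta}\approx\sqrt{m/n}$, where $z_s$ is the upper $s$-quantile of the standard normal law. Murakonda, Shokri and Theodorakopoulos [1] extended it to a Bayesian network with graph $G$ and $C(G)$ parameters:
$$z_\alpha+z_{1-\beta}\approx\sqrt{C(G)/n}.\tag{1}$$
They derive (1) for a plug-in likelihood ratio and propose it as a bound on all attacks.

Conditional probabilities differ from frequencies in one respect that this analysis does not see. The denominator of a frequency is the public number $n$. The denominator of a conditional probability counts the records with given parent values, so it is itself private. It leaves a trace in the trailing digits of the quotient. Different entries have related denominators, so several entries may together reveal what none reveals alone.

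***Contributions.*** We define an effective complexity $C_\gamma(G)$ for each precision $n^{-\gamma}$ and prove that **the optimal trade-off is (1) with $C_\gamma(G)$ in place of $C(G)$**. We give both an attack and a matching bound on all attacks. The network may be connected, and its dimension may be proportional to $n$.

As a consequence, (1) is exactly right for a publisher who prints more than $\frac12\log_{10}n$ and at most $\log_{10}n$ decimals, to leading order. It can be violated once more digits are printed, and we locate every precision at which the risk increases.

The main difficulty is the bound on all attacks. We must show that digits which are too few to decode the denominators give no extra power, although they reveal order $n\log n$ bits about the training set. We do this by showing that the count vectors consistent with the release form, approximately, a lattice that is dense in almost all undecoded directions.

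## 2 Graphical Models and Their Counts

Let $G$ be a directed acyclic graph on binary attributes $X_1,\dots,X_m$, numbered so that parents precede children. Node $i$ has parent set $Pa_i$ and *family* $Pa_i\cup\{i\}$. Let $\eta=\max_i|Pa_i|$. A *v-structure* is a node with two non-adjacent parents.

An *entry* is a pair $j=(i,v)$ with $v\in\{0,1\}^{Pa_i}$. Its parameter is $\theta_j=\Pr[X_i=1\mid X_{Pa_i}=v]$, and we put $p_j=\Pr[X_{Pa_i}=v]$. The set of entries is $\mathcal J$, and $C=C(G)=|\mathcal J|$.

A *face* is a nonempty subset of a family. Let $D=D(G)$ be the number of faces, and let $\phi(x)=(\prod_{i\in T}x_i)_T\in\{0,1\}^D$, indexed by faces $T$. For records $X^1,\dots,X^n$ put $N_l=\sum_{t\le l}\phi(X^t)$ and $N=N_n$.

For $j=(i,v)$, let $b_j$ count the records with $X_{Pa_i}=v$, and let $a_j$ count those among them with $X_i=1$. Inclusion–exclusion gives vectors $\mathbf a_j,\mathbf b_j\in\mathbb Z^D$ such that
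$$a_j=\langle\mathbf a_j,N\rangle,\qquad b_j=\langle\mathbf b_j,N\rangle+n\,1_{\{v=0\}}.$$
For a root, $\mathbf b_j=0$ and $b_j=n$. For $A\subseteq\mathcal J$ define
$$V_A=\operatorname{span}\{\mathbf a_j,\mathbf b_j:j\in A\},\qquad r(A)=\dim V_A,\qquad f_\lambda(A)=r(A)-\lambda|A|.$$
Each coordinate of $N$ is a sum of counts from a single table, so $r(\mathcal J)=D$.

For $\gamma>1/2$, let $A_\gamma$ be the largest minimizer of $f_{2\gamma-1}$ (see Proposition 1). The **effective complexity** is
$$C_\gamma=C_\gamma(G)=C(G)+r(A_\gamma)-|A_\gamma|.\tag{2}$$
For $\gamma\le1/2$ we set $C_\gamma=0$. Since $f_\lambda$ is submodular, $C_\gamma$ is computable in polynomial time.

To interpret (2), measure information in units of $\frac12\log n$. Each independent count has one unit of uncertainty, and each printed entry supplies $2\gamma-1$ units. The set $A_\gamma$ has the largest surplus. Its $r(A_\gamma)$ counts can be decoded, and every other entry contributes one dimension.

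## 3 Problem Statement

The *population* is the network $\langle G,\theta\rangle$, and the *pool* $X^1,\dots,X^n$ consists of independent samples from it. The publisher computes
$$\hat\theta_j=\frac{a_j+\kappa}{b_j+2\kappa},\qquad\kappa\in\{0,1\},$$
with $0/0=1/2$. This is either the maximum likelihood estimate or the uniform-prior estimate used in [1]. The *release* $Y$ is $\hat\theta$ with each entry rounded to the nearest multiple of $1/R$. Here $R$ is an integer, such as a power of ten, with $\log R/\log n\to\gamma\in(0,\infty)$.

The adversary knows $G,\theta,n,\kappa,R$, and observes $Y$ and a target $x$. The hypotheses are:

- $\mathrm H_{\rm OUT}$: $x$ is a fresh sample from the population.
- $\mathrm H_{\rm IN}$: $x$ is a random member of the pool. By symmetry we may take $x=X^1$.

Let $\beta_n(\alpha)$ be the largest power of any test with error at most $\alpha$, for the given $\theta$. There is no restriction on running time.

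## 4 Theoretical Analysis: Power of the Optimal Attack

We consider a sequence of networks indexed by $n$, satisfying the following conditions for a fixed constant $K_0$.

- **Sparsity.** We have $m\le K_0n$, and all degrees are at most $K_0$.
- **Generic, non-trivial parameters.** The $\theta_j$ are drawn independently, each from a density bounded by $K_0$ and supported in $[1/K_0,1-1/K_0]$. A small uniform perturbation of any tables bounded away from 0 and 1 qualifies.
- **Weak long-range dependence.** Mark each node $i$ independently with probability $\omega_i=\max_v\theta_{(i,v)}-\min_v\theta_{(i,v)}$. Write $i\leadsto k$ if $i=k$, or if there is a directed path from $i$ to $k$ whose nodes after $i$ are all marked. For every $\theta$ in the support and every $i$, the sizes of $\{k:i\leadsto k\}$ and $\{k:k\leadsto i\}$ have fourth moments at most $K_0$.

The last condition holds for all parameters when $G$ has bounded depth. By comparison with a subcritical branching process, it also holds at any depth if in- and out-degrees are at most $\Delta$ and $\Delta\max_i\omega_i$ stays below a constant less than 1.

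Call $\gamma\ne1/2$ *regular* if it is not the location of a step, meaning that
$$\lim_{\epsilon\downarrow0}\limsup_{n}\,(C_{\gamma+\epsilon}-C_{\gamma-\epsilon})/n=0.$$
By Proposition 1 below, every $\gamma\neq 1/2$ outside $(1,3/2)$ is regular. If the monotone functions $C_\gamma/n$ converge, as they always do along a subsequence, then all but countably many $\gamma$ are regular.

**Theorem 1.** *For every regular $\gamma$ and every $\alpha\in(0,1)$,*
$$\beta_n(\alpha)-\Phi\Big(\sqrt{C_\gamma(G)/n}-z_\alpha\Big)\longrightarrow0$$
*in probability over $\theta$, where $\Phi$ is the standard normal distribution function. Equivalently, the optimal attack satisfies*
$$z_\alpha+z_{1-\beta}=\sqrt{C_\gamma(G)/n}+o_P(1).$$

Throughout, $K$ and $c$ are positive constants that may change from line to line. Entropy $H$, mutual information $I$ and divergence $\mathrm{KL}$ are in nats and are computed for fixed $\theta$. The symbols $o_P$, $O_P$ and "w.h.p." refer to all the randomness, including $\theta$. Let $\bar\phi$ and $\Sigma$ be the mean and covariance of $\phi(X)$ given $\theta$, and put
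$$\psi(x)=\Sigma^{-1/2}(\phi(x)-\bar\phi),\qquad Z=n^{-1/2}\sum_{t\le n}\psi(X^t).$$
The theorem rests on two lemmas, proved in Appendices D and F. Both assume that $\gamma$ is regular.

**Lemma 1 (what can be recovered).** *There are an orthogonal projection $\Pi=\Pi(\theta)$ of rank $C_\gamma+o_P(n)$ and an estimate $\hat Z=\hat Z(\theta,Y)$ such that $\|\hat Z-\Pi Z\|^2=o_P(n)$.*

**Lemma 2 (nothing more leaks).** *$I(X^1;Y)\le C_\gamma/(2n)+o_P(1)$.*

*Proof of Theorem 1.* Pass to a subsequence on which $C_\gamma/n\to\mu^2$. There are sets of $\theta$, of probability tending to one, on which both lemmas hold uniformly, conditionally on $\theta$. Fix any sequence of parameters from these sets. The divergence of the IN law of $(x,Y)$ from its OUT law is $I(X^1;Y)$. If $\mu=0$, Pinsker's inequality finishes the proof. So let $\mu>0$, and set
$$W=n^{-1/2}\langle\hat Z,\psi(x)\rangle,\qquad W_0=n^{-1/2}\langle\Pi Z,\psi(x)\rangle=\frac1n\sum_t\langle\Pi\psi(X^t),\psi(x)\rangle.$$

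By Lemma 3(c) in Appendix A, $\|\Pi\psi(x)\|^2/n\to\mu^2$ in probability. Condition on $x$ and apply Lyapunov's theorem, using Lemma 3(b). This gives $W_0\Rightarrow\mathcal N(0,\mu^2)$ under OUT. Under IN the term $t=1$ adds $\mu^2$, so $W_0\Rightarrow\mathcal N(\mu^2,\mu^2)$.

Under OUT, $\mathbb E[(W-W_0)^2\mid N]=\|\hat Z-\Pi Z\|^2/n$, so $W-W_0\to0$ in probability. By (4) in Appendix B, $I(X^1;N)=O(1)$. Hence events in $(x,N)$ of vanishing OUT probability also have vanishing IN probability. Thus $W$ has the same two limits as $W_0$, and thresholding $W$ attains power $\Phi(\mu-z_\alpha)-o(1)$.

Now let $\chi\in\{0,1\}$ be the decision of any attack with error at most $\alpha$. Along a subsequence, $(W,\chi)$ converges in law under both hypotheses. By Lemma 2, data processing and lower semicontinuity, the divergence between the two limits is at most $\mu^2/2$. Their first coordinates alone have divergence $\mu^2/2$. By the chain rule, the law of $\chi$ given $W$ is therefore the same in both limits. So in the limit $\chi$ is a randomized test between two Gaussians, and its power is at most $\Phi(\mu-z_\alpha)$ by the Neyman–Pearson lemma. ∎

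### 4.1 Insights from the staircase

**Proposition 1.** *The sets $A_\gamma$ exist and increase with $\gamma$, and $C_\gamma$ is nondecreasing. Moreover:*

1. *$C_\gamma=C$ for $1/2<\gamma\le1$, and $C_\gamma\le(2\gamma-1)C$ for $\gamma\ge1$.*
2. *$C_\gamma=D$ for $\gamma\ge3/2-2^{-\eta-1}$.*
3. *$C\le D\le2C-m$, and $D=C$ if and only if $G$ has no v-structure.*

*Proof.* Let $A$ minimize $f_\lambda$ and $A'$ minimize $f_{\lambda'}$, where $\lambda\le\lambda'$. Submodularity gives
$$f_{\lambda'}(A\cup A')-f_{\lambda'}(A')\le f_\lambda(A)-f_\lambda(A\cap A')\le0.$$
So largest minimizers exist and are nested. For $A\subseteq A'$ and $\lambda\ge1$, minimality of $A$ gives $r(A')-r(A)\ge|A'|-|A|$. This proves monotonicity for $\gamma\ge1$, and item 1 covers smaller $\gamma$.

(1) The $\mathbf a_j$ of node $i$ form a basis for the coordinates $T$ with $i\in T\subseteq Pa_i\cup\{i\}$. These sets of faces are disjoint for different $i$, since $i=\max T$. Thus all the $\mathbf a_j$ are independent. Together with $f_{2\gamma-1}(A_\gamma)\le0$, this gives $|A_\gamma|\le r(A_\gamma)\le(2\gamma-1)|A_\gamma|$, and both claims follow.

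(2) The $\mathbf b_j$ of one table sum to zero. Completing a table with $k\ge1$ missing entries therefore raises $r$ by at most $2k-1\le(2-2^{-\eta})k$. So $\mathcal J$ minimizes $f_\lambda$ when $\lambda\ge2-2^{-\eta}$.

(3) The family of $i$ has $2^{|Pa_i|+1}-1$ nonempty subsets, so $D\le2C-m$. Exactly $C$ faces $T$ lie in the family of $\max T$. If every family is a clique, all faces have this property. A pair of non-adjacent parents is a face that does not. ∎

The window $1/2<\gamma\le1$ is the one a publisher should use. There the rounding error is negligible beside the sampling error, and (1) holds against every attack. For a graph without v-structures, further digits do no harm. For other graphs they eventually have the same effect as releasing $D-C$ more parameters.

This does not conflict with the experiments of [1]. The statistic used there is a smooth function of $\hat\theta$, so it does not use the trailing digits. It is also not, in general, the likelihood ratio of $\mathrm H_{\rm IN}$ against $\mathrm H_{\rm OUT}$, which is what the Neyman–Pearson lemma requires.

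## 5 Examples

**Repeated motifs.** Let $G$ consist of disjoint copies of one of the motifs below, in which all parents are roots. Root entries belong to $A_\gamma$ for every $\gamma\ge1$. The other entries, say $C'$ per copy, are permuted transitively by flipping parent values and relabeling nodes. These operations preserve $r$, so those entries all enter $A_\gamma$ at once, at $\gamma=1+(D-C)/(2C')$. The last column is the limit given by Theorem 1 at $\alpha=10^{-3}$ and $C(G)/n=4$.

| Motif | $C$ per copy | $D$ per copy | Step at $\gamma$ | Power before → after |
|---|---|---|---|---|
| One child, 2 parents | 6 | 7 | 9/8 | 0.14 → 0.18 |
| One child, 3 parents | 11 | 15 | 5/4 | 0.14 → 0.23 |
| One child, 4 parents | 20 | 31 | 43/32 | 0.14 → 0.27 |
| Two children, parents $\{1,2,3\}$ and $\{1,2,4\}$ | 20 | 27 | 39/32 | 0.14 → 0.22 |

Since $39/32<5/4$, the two tables in the last row can be decoded together at a precision where neither can be decoded alone. For one child with $\eta$ parents, $D/C=(2^{\eta+1}-1)/(2^\eta+\eta)$, which tends to 2.

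**Many steps.** Take a two-layer network, possibly connected, in which each child has two root parents. Let $k_e\ge1$ be the number of children of the parent pair $e$. Modulo the root entries, any $s\ge1$ entries belonging to children of $e$ have rank $s+1$, and ranks add over different pairs. Hence
$$C_\gamma=C+\#\{e:\ \gamma\ge1+1/(8k_e)\}\qquad(\gamma>1/2).$$
There can be arbitrarily many steps, and the first can be arbitrarily close to $\gamma=1$.

**Genericity is needed.** For the first motif and $1<\gamma<9/8$, Theorem 1 gives complexity $C$. If all parameters equal $1/2$, the correct value is $D$ instead (Appendix G). The risk therefore depends on arithmetic properties of $\theta$, and the theorem cannot hold for every $\theta$.

## 6 Related Work

Tracing began with Homer et al. [3]. Sankararaman et al. [2] and Dwork et al. [4] analyzed exact and noisy frequencies of independent attributes. Azize and Basu [5] gave the asymptotically optimal trade-off for a fixed target and a product population, and our statistic $W$ is a projected form of their covariance score. The problem for released Bayesian networks is due to [1], and is also the setting of the credal-network defense in [6]. Oakley et al. [7] attack released marginals when the population is a Bayesian network. To our knowledge, the dependence of the optimal attack on the precision of the tables has not been studied.

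The observation that conditional frequencies can disclose their counts comes from statistical disclosure limitation. Smucker, Slavković and Zhu [8] and Wright and Smucker [9] compute bounds on the cells of a given table, and Sage and Wright [10] do so for rounded frequencies. These works give algorithms for individual tables. We obtain thresholds for a whole network and the resulting ROC curve. The gap between $C$ and $D$ reflects the known fact that networks with v-structures are curved exponential families [11].

Several of our techniques are borrowed. The chain $A_\gamma$ is the principal partition of a polymatroid [12]. Submodularity also governs generic Diophantine exponents in fixed dimension [13]. Appendix E combines lattice smoothing [14], the canonical filtration [15] and the reverse Minkowski theorem [16]. Appendix B uses a Bernoulli part decomposition, as in the one-dimensional entropic limit theorem of [17]. Bounding the number of small singular values through a determinant is Lück's device [18].

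## 7 Summary

We determined the optimal tracing attack on a rounded Bayesian network at every precision away from the steps. The parameter count is one level of a staircase, and the higher levels come from denominators that the trailing digits expose. The result is asymptotic and assumes a binary population that follows the released graph. It does not cover the behavior exactly at a step. Our attack uses exhaustive search, and we do not know whether every level can be reached in polynomial time.

---

## Appendix A: Moments of a Record

Color the faces with $O(1)$ colors so that no family meets two distinct faces of the same color. The *neighbors* of a face $T$ are the nodes outside $T$ that share a family with a node of $T$.

Fix a color and condition on all attributes outside the faces of that color. This includes all their neighbors. By the factorization of the network, the blocks $X_T$ become independent, and each value of each block has conditional probability at least $c$. Unconditionally, the neighbors of $T$ are all zero with probability at least $c$.

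We may generate a record as $X_k=1\{U_k\le\theta_{(k,X_{Pa_k})}\}$, with independent uniform variables $U_k$. Mark $k$ when $U_k$ lies between its smallest and largest parameter. Changing $X_i$ can then change $X_k$ only if $i\leadsto k$, an event that depends only on $U_{>i}$.

Write $i\leadsto T$ if $i\leadsto k$ for some $k\in T$, and let $\iota_{iT}=\Pr[i\leadsto T]$. The matrix $\iota$ has bounded row and column sums. By the coupling just described, the martingale increments
$$d_i=\mathbb E[\phi\mid X_{\le i}]-\mathbb E[\phi\mid X_{<i}]\quad\text{satisfy}\quad|d_{i,T}|\le\iota_{iT}.\tag{3}$$

In this appendix and the next, $\theta$ is fixed and all estimates are uniform in it. Genericity is not used.

**Lemma 3.** *(a) $cI\preceq\Sigma\preceq KI$. (b) $\mathbb E\langle g,\psi(X)\rangle^4\le K\|g\|^4$ for all $g$. (c) $\operatorname{Var}\|\Pi\psi(X)\|\le K\sqrt n$ for every orthogonal projection $\Pi$.*

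*Proof.* By (3) and Schur's test, the increments $\langle g,d_i\rangle$ have deterministic bounds whose squares sum to at most $K\|g\|^2$. By Azuma's inequality, $\langle g,\phi-\bar\phi\rangle$ is sub-Gaussian at scale $K\|g\|$. This gives the upper bound in (a).

For the lower bound, condition on the outside of one color. Then $\langle g,\phi\rangle$ is a constant plus a sum of independent functions of the blocks. When the neighbors of $T$ vanish, the function of $X_T$ is a multilinear polynomial with top coefficient $g_T$, so its variance is at least $cg_T^2$. Sum over the faces of the color and average over colors. This proves (a), and (b) follows from sub-Gaussianity.

For (c), $\|\Pi\psi\|$ is a convex $K$-Lipschitz function of $\phi$. Let $g$ be a subgradient at $\phi(X)$. The one-sided Efron–Stein inequality in the variables $U_i$, followed by Schur's test, bounds the variance by
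$$\mathbb E\sum_i\Big(\sum_{T:\,i\leadsto T}|g_T|\Big)^2\le K\,\mathbb E\Big[\max_i|\{k:i\leadsto k\}|\cdot\max_k|\{i:i\leadsto k\}|\Big]\le K\sqrt m.$$
The last step uses the fourth moments. ∎

## Appendix B: Entropy of the Counts

Let $Q_l$ be the law on $\mathbb Z^D$ proportional to $\exp\big(-\frac12(s-l\bar\phi)^\top(l\Sigma)^{-1}(s-l\bar\phi)\big)$.

**Lemma 4.** *If $cn\le l\le n$, then*
$$H(N_l)=\tfrac12\log\det(2\pi e\,l\Sigma)+o(n),\qquad\mathrm{KL}(N_l\,\|\,Q_l)=o(n).$$

*Proof.* By Poisson summation and $\Sigma\succeq cI$, the normalizing constant of $Q_l$ is $(1+o(1))\det(2\pi l\Sigma)^{1/2}$. So
$$0\le\mathrm{KL}(N_l\|Q_l)=\tfrac12\log\det(2\pi e\,l\Sigma)-H(N_l)+o(1),$$
and it suffices to bound the entropy from below.

*Step 1: $(N_l-l\bar\phi)/\sqrt l$ can be coupled to $\mathcal N(0,\Sigma)$ with mean squared distance $o(n)$.*

Write this vector as $\sum_i\Xi_i$, where $\Xi_i=l^{-1/2}\sum_{t\le l}d_i(X^t)$. Let $\Sigma_i=\operatorname{Cov}(d_i)$, so that $\sum_i\Sigma_i=\Sigma$. Fix $\epsilon>0$. At most $K/\epsilon$ coordinates have $\iota_{iT}>\epsilon$, and the others contribute at most $K\epsilon$ to $\operatorname{tr}\Sigma_i$.

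Condition on the first $i-1$ attributes of all records. On the large coordinates, $\Xi_i$ is a normalized sum of independent, centered, bounded vectors in bounded dimension. Its conditional covariance is an average of $l$ i.i.d. bounded matrices, whose mean is the corresponding block of $\Sigma_i$. Lindeberg's theorem, with convergence of second moments, now shows that the expected squared Wasserstein distance from the conditional law of $\Xi_i$ to $\mathcal N(0,\Sigma_i)$ is at most $K\epsilon+o(1)$. This is uniform in $i$ and $\theta$ by a subsequence argument. Since $\epsilon$ is arbitrary, the distance is $o(1)$.

Using fresh randomness, construct $\Gamma_1,\Gamma_2,\dots$ in order, so that $\Gamma_i$ has law $\mathcal N(0,\Sigma_i)$ given the past and is optimally coupled to $\Xi_i$. The $\Gamma_i$ are independent, and the $\Xi_i-\Gamma_i$ are martingale differences. Hence
$$\mathbb E\Big\|\sum_i(\Xi_i-\Gamma_i)\Big\|^2=\sum_i\mathbb E\|\Xi_i-\Gamma_i\|^2=o(n).$$

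*Step 2: extracting fair coins.*

Fix $\delta\in(0,1)$ and let $l'=\lfloor(1-\delta)l\rfloor$. Split the last $l-l'$ records into groups of $2^\eta$, and share the groups evenly among the colors. In each group, condition on the outside of its color.

For a face $T$ of that color, consider the first $2^{|T|-1}$ records of the group. With probability at least $c$, the neighbors of $T$ vanish in all of them. In that case, consider two configurations of their $T$-blocks: the list of all even-weight strings, and the list of all odd-weight strings. The two lists contribute equally to every coordinate of $N_l$ except $T$, where they differ by one. Each has conditional probability at least $c$. So the conditional law is a mixture that, with weight $c$, chooses between the two lists by a fair coin.

Reveal everything about the last $l-l'$ records except these coins. With probability $1-e^{-cn}$, every face has at least $\nu=\lfloor c\delta n\rfloor$ independent coins. Conditioning reduces entropy, and so does dropping an independent summand. All entropies here are $O(n\log n)$. Therefore
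$$H(N_l)\ge H(N_{l'}+B)-o(1),$$
where $B$ is independent of $N_{l'}$ and has i.i.d. $\mathrm{Bin}(\nu,\frac12)$ coordinates.

*Step 3: from the coupling to entropy.*

Let $B'$ be $B-\mathbb EB$ plus an independent uniform point of $[-\frac12,\frac12]^D$. Its coordinates have variance $v=\nu/4+1/12$. Stirling's formula gives $\mathrm{KL}(B'\|\mathcal N(0,vI))=o(n)$. Shifting $B'$ by a vector $y$ adds $\|y\|^2/(2v)$ to this divergence. Step 1 and joint convexity of divergence yield
$$\mathrm{KL}\big(N_{l'}-l'\bar\phi+B'\,\big\|\,\mathcal N(0,l'\Sigma+vI)\big)\le o(n)+o(n^2)/(2v)=o(n).$$
The two laws have equal means and covariances, and the first has differential entropy $H(N_{l'}+B)$. So
$$H(N_{l'}+B)\ge\tfrac12\log\det(2\pi e\,l'\Sigma)-o(n).$$
Let $\delta\downarrow0$. ∎

Let $k=\lfloor\tau n\rfloor$, with $\tau\in(0,1)$ fixed. The records are independent and $N$ is symmetric in them, so
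$$k\,I(X^1;N)\le I(N_k;N)=H(N_n)-H(N_{n-k})=\frac D2\log\frac1{1-\tau}+o(n).\tag{4}$$
Letting $\tau\downarrow0$ gives $I(X^1;N)\le D/(2n)+o(1)$.

## Appendix C: Counting Indistinguishable Pools

For $u\in\mathbb R^D$ and $y\in\mathbb R^{\mathcal J}$, define
$$w_j(u)=(\langle\mathbf a_j,u\rangle,\langle\mathbf b_j,u\rangle),\qquad(L_yu)_j=\langle\mathbf a_j-y_j\mathbf b_j,u\rangle.$$
Bounded degrees give $c\|u\|\le\|w(u)\|\le K\|u\|$.

Let $\mathcal E$ be the event that every coordinate of $N$ is within $\sqrt n\log n$ of its mean. It has probability $1-O(n^{-10})$. On $\mathcal E$ we have $b_j\ge cn$ and $|\hat\theta_j-\theta_j|\le Kn^{-1/2}\log n$.

For the analysis only, put $\vartheta_j=(a_j+U'_j)/(b_j+1)$, with independent $U'_j$ uniform on $[0,1]$. On $\mathcal E$ we have $|\vartheta_j-\hat\theta_j|\le K/n$.

**Lemma 5.** *After averaging over $\theta$, each value of $a_j$ has probability at most $K/(b_j+1)$ given $b_j$, and $\vartheta$ has density at most $K^C$ on $[0,1]^{\mathcal J}$.*

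*Proof.* The first $i-1$ attributes of the records determine the $b_j$ of node $i$ and are independent of its parameters. Given these attributes, the $a_j$ of node $i$ are independent, and
$$\Pr[a_j=s]\le K\int_0^1\binom{b_j}{s}y^s(1-y)^{b_j-s}\,dy=\frac K{b_j+1}.$$
So each $\vartheta_j$ has conditional density at most $K$. Multiply over the nodes in order. ∎

**Lemma 6.** *Let $J\subseteq\mathcal J$, $1\le\lambda\le\lambda'$, $2\le M\le\sqrt n$ and $s\ge0$. Let $\mathcal W$ be the set of vectors $w=(w_j(u))_{j\in J}$, with $u\in\mathbb Z^D$, that have at least $s$ nonzero blocks $w_j$. Put*
$$\Theta=\sum_{w\in\mathcal W}\exp\Big(-\frac{\|w\|^2}{M^2}-M^{2\lambda'-2}\sum_{j\in J}(w_{j,1}-\vartheta_jw_{j,2})^2\Big).$$
*Then*
$$\mathbb E\,\Theta\le(K\log n)^C\,M^{\,f_\lambda(J)-\min_{A\subseteq J}f_\lambda(A)-(\lambda'-\lambda)s}.$$

*Proof.* For $(a,b)\ne0$ and $h>0$,
$$\int_0^1e^{-(a-yb)^2/h^2}dy\le\frac{Kh}{\|(a,b)\|}.$$
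If $|a|\le2|b|$, this follows by integrating over the whole line. Otherwise $|a-yb|\ge|a|/2$, and we use $e^{-z^2}\le1/z$.

Let $t_j$ be the least power of two that is at least $\max(1,\|w_j\|)$, capped at $M$. For $w_j\neq0$ we have $M^{1-\lambda}/\|w_j\|\le2t_j^{-\lambda}$, and for $w_j=0$ we have $t_j=1$. By Lemma 5, the expected term of $w$ is at most
$$K^CM^{-(\lambda'-\lambda)s}\,e^{-\|w\|^2/M^2}\prod_{j\in J}t_j^{-\lambda}.$$

There are at most $(K\log n)^C$ profiles $(t_j)$. Fix one, and order $J$ by increasing $t_j$. In this order, choose greedily a basis of $V_J$ from the vectors $\mathbf a_j,\mathbf b_j$. Let $e_j\in\{0,1,2\}$ be the number chosen at $j$. The chosen coordinates of $w$ determine $w$.

Summing $e^{-z^2/M^2}$ over the possible values $z$ of a coordinate chosen at $j$ gives at most $3t_j$. Indeed, $|z|\le t_j$ if $t_j<M$, and the sum over all of $\mathbb Z$ is at most $3M$. So the profile contributes at most $K^CM^{-(\lambda'-\lambda)s}\prod_jt_j^{e_j-\lambda}$.

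Write $t_j=M^{x_j}$ and $J_x=\{j\in J:x_j\le x\}$. The greedy choice gives $\sum_{j\in J_x}e_j=r(J_x)$. Hence
$$\sum_jx_j(e_j-\lambda)=\int_0^1\big(f_\lambda(J)-f_\lambda(J_x)\big)\,dx\le f_\lambda(J)-\min_{A\subseteq J}f_\lambda(A).\qquad∎$$

## Appendix D: The Attack (Proof of Lemma 1)

For $\gamma<1/2$ take $\Pi=0$ and $\hat Z=0$. Now let $\gamma>1/2$.

Among the count vectors of pools that produce $Y$, let $\hat N$ minimize $\|\hat N-n\bar\phi\|_4$. Put $u=\hat N-N$. Then $\|u\|_4\le2\|N-n\bar\phi\|_4$, so
$$\|w(u)\|_4^4=O_P(n^3),\qquad\|w(u)\|^2=O_P(n^2).$$
Let $\hat\theta'_j$ and $b'_j$ be the estimate and the parent count belonging to $\hat N$. Since $\hat\theta'$ and $\hat\theta$ have the same rounding,
$$|(L_{\hat\theta}u)_j|=|\hat\theta'_j-\hat\theta_j|\,(b'_j+2\kappa)\le(n+2)/R.\tag{5}$$
On $\mathcal E$ it follows that
$$\|L_\theta u\|^2\le Kn^3/R^2+K\|u\|^2(\log n)^2/n=O_P(n^{2-c}).\tag{6}$$

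**Decoding the counts.** If $\gamma\le1$, set $A=\emptyset$. Otherwise fix $1<\lambda<\lambda'<\min(2\gamma-1,2)$, and set $A=A_{(\lambda+1)/2}$. Apply Lemma 6 with $J=A$, $M=\sqrt n$ and $s=n/\sqrt{\log n}$. Since $A$ minimizes $f_\lambda$, we get $\mathbb E\Theta\le\exp(-cn\sqrt{\log n})$.

On $\mathcal E$, for large $n$, (5) gives
$$|(L_\vartheta u)_j|\le(n+2)/R+K\|w_j(u)\|/n\le M^{1-\lambda'}\big(1+\|w_j(u)\|/M\big).$$
So if $(w_j(u))_{j\in A}$ has at least $s$ nonzero blocks, it contributes $e^{-O_P(n)}$ to $\Theta$. By Markov's inequality, w.h.p. it has fewer. Cauchy–Schwarz then yields
$$\sum_{j\in A}\|w_j(u)\|^2\le\sqrt{2s}\,\|w(u)\|_4^2=O_P\big(n^2(\log n)^{-1/4}\big).\tag{7}$$

**The recovered directions are well conditioned.** Let $B$ be the matrix whose rows are a basis of $V_A$ chosen from $\{\mathbf a_j,\mathbf b_j:j\in A\}$, followed by $\mathbf a_j-\theta_j\mathbf b_j$ for $j\notin A$. It has $r(A)+C-|A|$ rows and norm at most $K$.

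For every $A'$ disjoint from $A$ we have $r(A\cup A')-r(A)\ge|A'|$. This follows from minimality of $A$ if $\gamma>1$, and from independence of the $\mathbf a_j$ if $\gamma\le1$. Rado's theorem [19] states that finitely many sets of vectors have linearly independent representatives if every $k$ of the sets span at least $k$ dimensions. So we can choose one of $\mathbf a_j,\mathbf b_j$ for each $j\notin A$ such that the choices are independent modulo $V_A$.

It follows that some maximal minor $P(\theta)$ of $B$ is a nonzero multilinear polynomial with integer coefficients. For every real $z$ we have $\mathbb E\log|\theta_j-z|\ge-K$. Integrate out the variables one at a time, passing to the leading coefficient each time. The process ends at a nonzero integer, so $\mathbb E\log|P(\theta)|\ge-Kn$.

By Cauchy–Binet, the product of the singular values of $B$ is at least $|P(\theta)|$, and each is at most $K$. So the expected number below $\epsilon$ is at most $Kn/\log(1/\epsilon)$ for small $\epsilon$. By Lemma 3(a), the same holds for $B\Sigma^{1/2}$.

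Let $\Pi$ project onto the right singular vectors of $B\Sigma^{1/2}$ with singular value at least $(\log n)^{-1/16}$. Its rank is $r(A)+C-|A|-o_P(n)$. Put $\hat Z=\Pi(n\Sigma)^{-1/2}(\hat N-n\bar\phi)$. By (6) and (7),
$$\|\hat Z-\Pi Z\|^2\le(\log n)^{1/8}\|Bu\|^2/n=o_P(n).$$
This proves the lemma for $\gamma\le1$. For $\gamma>1$, let $\lambda$ increase to $\min(2\gamma-1,2)$ sufficiently slowly with $n$, and use regularity or Proposition 1(2). ∎

## Appendix E: A Dense Lattice of Invisible Changes

Let $\Lambda$ be a lattice of rank $\rho\le D$ and let $q$ be a positive definite quadratic form. Write $\det_q\Lambda$ for the covolume of $\Lambda$ in its span under the norm $\sqrt q$. Write $\Lambda^*$ for the dual lattice and $q^*$ for the form dual to the restriction of $q$ to that span. We say that $\Lambda$ is *smooth for $q$* if
$$\sum_{\xi\in\Lambda^*}e^{-\pi q^*(\xi)}\le3/2.$$
Smoothness persists when $q$ decreases. The zero lattice is smooth and has covolume 1. We use the following result.

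**Reverse Minkowski theorem** (Regev and Stephens-Davidowitz [16]). *If every sublattice of a Euclidean lattice $\mathcal L$ of rank $\rho\ge1$ has covolume at least 1, then $\sum_{y\in\mathcal L}e^{-\pi t^2\|y\|^2}\le3/2$ for $t=10(\log\rho+2)$.*

**Lemma 7.** *Fix $\lambda\ge1$ and $\epsilon\in(0,1/4)$, and let $A$ minimize $f_\lambda$. Put $M=n^{1/2-2\epsilon}$ and $\sigma=\sqrt n\,M^{-\lambda}$. W.h.p., the lattice $\Lambda_A=\mathbb Z^D\cap V_A^\perp$ has a sublattice of rank $D-r(A)-o(n)$ that is smooth for*
$$n^{\epsilon}\big(\|w(u)\|^2/n+\|L_\vartheta u\|^2/\sigma^2\big).\tag{8}$$

*Proof.* Let $q(u)=M^{-2}\|w(u)\|^2+M^{2\lambda-2}\|L_\vartheta u\|^2$, so that (8) is $n^{-3\epsilon}q$. Let
$$F=f_\lambda(\mathcal J)-f_\lambda(A)=D-r(A)-\lambda(C-|A|).$$
Lemma 6 with $J=\mathcal J$, $\lambda'=\lambda$ and $s=0$ shows that, w.h.p., $\sum_{u\in\mathbb Z^D}e^{-q(u)}\le M^Fn^{o(n)}$. For any lattice $\Lambda$, Poisson summation gives $\sum_{u\in\Lambda}e^{-q(u)}\ge1/\det_q\Lambda$. So w.h.p.
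$$\det\nolimits_q\Lambda\ge M^{-F}n^{-o(n)}\quad\text{for all sublattices }\Lambda\subseteq\mathbb Z^D.\tag{9}$$

The lattice $\Lambda_A$ nearly attains this bound. Its Euclidean covolume equals that of $\mathbb Z^D\cap V_A$, which is at most $K^n$ by Hadamard's inequality. On $V_A^\perp$ the map $L_\vartheta$ has rank at most $C-|A|$. So all eigenvalues of $q$ on this space are at most $KM^{2\lambda-2}$, and at most $C-|A|$ of them exceed $KM^{-2}$. Hence
$$\det\nolimits_q\Lambda_A\le K^nM^{-F}.\tag{10}$$

Choose $\Lambda\subseteq\Lambda_A$ to minimize $n^{-\epsilon\operatorname{rank}\Lambda}\det_q\Lambda$. A minimizer exists because only finitely many sublattices have covolume below a given bound. Comparing with $\Lambda_A$ and using (9) and (10), we get
$$n^{\epsilon(\operatorname{rank}\Lambda_A-\operatorname{rank}\Lambda)}\le\det\nolimits_q\Lambda_A/\det\nolimits_q\Lambda\le n^{o(n)}.$$
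This is the claim about the rank.

Let $\Lambda'\subseteq\Lambda^*$ be a primitive sublattice of rank $k$, and let $\Lambda''$ be its annihilator in $\Lambda$. By duality and minimality,
$$\det\nolimits_{q^*}\Lambda'=\det\nolimits_q\Lambda''/\det\nolimits_q\Lambda\ge n^{-\epsilon k}.$$
Thus every sublattice of $\Lambda^*$ has covolume at least 1 under $n^{2\epsilon}q^*$. By the reverse Minkowski theorem, $\Lambda$ is smooth for $n^{-2\epsilon}q/(K\log n)^2$. For large $n$ it is therefore smooth for $n^{-3\epsilon}q$. ∎

**Lemma 8.** *Let $\Lambda$ have rank $\rho\le D$ and be smooth for $q$. Let $Q$ be the law on a coset of $\Lambda$ proportional to $e^{-q(u-u_0)/2}$, for any center $u_0$. For every law $P$ on this coset with $\mathrm{KL}(P\|Q)<\infty$ and every $s\in(0,\frac12]$,*
$$\Big|H(P)-\frac\rho2\log(2\pi e)+\log\det\nolimits_q\Lambda\Big|\le sD+\frac{2(\mathrm{KL}(P\|Q)+2)}s.$$

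*Proof.* After a $q$-orthogonal projection, we may assume that $u_0$ lies in the affine span of the coset. For $0<t\le2$, Poisson summation and smoothness give
$$\mathcal Z(t):=\sum_ue^{-tq(u-u_0)/2}\in\Big[\frac12,\frac32\Big]\cdot\frac{(2\pi/t)^{\rho/2}}{\det_q\Lambda}.$$
Put $g(u)=(q(u-u_0)-\rho)/2$. Then
$$\mathbb E_Qe^{\pm sg}=e^{\mp s\rho/2}\,\mathcal Z(1\mp s)/\mathcal Z(1)\le3e^{s^2D}.$$
The Donsker–Varadhan inequality gives $|\mathbb E_Pg|\le sD+(\mathrm{KL}(P\|Q)+\log3)/s$. Now substitute into the identity
$$H(P)=\log\mathcal Z(1)+\rho/2+\mathbb E_Pg-\mathrm{KL}(P\|Q).\qquad∎$$

## Appendix F: The Bound on All Attacks (Proof of Lemma 2)

For $\gamma\ge3/2$, use (4) and Proposition 1(2).

For $\gamma<1/2$, the entry $Y_j$ equals the rounding of $\theta_j$ unless $\mathcal E$ fails or $\theta_j$ is within $Kn^{-1/2}\log n$ of a rounding boundary. This has probability $O(n^{-c})$. Fano's inequality gives $H(Y)=o_P(n)$, and $I(X^1;Y)\le H(Y)/n$.

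Now let $1/2<\gamma<3/2$. Fix $\gamma^+\in(\max(\gamma,1),3/2)$, and put $\lambda=2\gamma^+-1$ and $A=A_{\gamma^+}$. In Lemma 7 we then have $\sigma=n^{1-\gamma^++2\epsilon\lambda}$. Choose $\epsilon$ so small that
$$n^{-1/2+c}\le\sigma\le n^{-c}\min(1,n/R).\tag{11}$$

### F.1 Replacing rounding by Gaussian measurements

Let $\zeta_j,\zeta'_j$ be independent standard normal variables. Define
$$O_j=a_j-\theta_jb_j+\zeta_j\log^2n,\qquad\tilde\theta_j=\theta_j+\frac{O_j}{np_j},\qquad O'_j=a_j-\tilde\theta_jb_j+\sigma\zeta'_j,$$
and let $\mathcal O=(O,O')$. We claim that
$$H(Y\mid\mathcal O)=o_P(n).\tag{12}$$

Add to $\mathcal E$ the requirement that all $|\zeta_j|,|\zeta'_j|\le\log n$. Its probability remains $1-O(n^{-10})$. Let $\tilde O$ hide powers of $\log n$. On $\mathcal E$,
$$|\tilde\theta_j-\theta_j|\le Kn^{-1/2}\log n,\qquad|\tilde\theta_j-\hat\theta_j|=\tilde O(1/n).\tag{13}$$
We also have the identity $a_j-\tilde\theta_jb_j+\kappa(1-2\tilde\theta_j)=(\hat\theta_j-\tilde\theta_j)(b_j+2\kappa)$. So on $\mathcal E$,
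$$\tilde\theta_j+\frac{O'_j+\kappa(1-2\tilde\theta_j)}{np_j}=\hat\theta_j+\tilde O(n^{-3/2}+\sigma/n).$$
By (11), rounding the left side gives $Y_j$ unless $2R\hat\theta_j$ is within $n^{-c}$ of an integer.

We bound the probability of this exception for a non-root entry. Put $b=b_j+2\kappa$ and $h=b/\gcd(b,2R)$, ignoring the exponentially unlikely case $b_j=0$. As $a_j$ varies, $2R(a_j+\kappa)/b$ modulo 1 takes each multiple of $1/h$ at most $b/h+1$ times. By Lemma 5, the exception has probability at most $K(n^{-c}+1/h)$ given $b_j$. The integer $2R$ has $n^{o(1)}$ divisors, so $h\le n^{1/4}$ for at most $n^{1/4+o(1)}$ values of $b$. Each value has probability $O(n^{-1/2})$. The exception therefore has probability $O(n^{-c})$.

For a root, $b_j=n$, and on $\mathcal E$ the measurement $O'_j$ determines the integer $a_j$. Thus every $Y_j$ can be predicted from $(\theta,\mathcal O)$ with failure probability $O(n^{-c})$. Fano's inequality proves (12).

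### F.2 The information in the measurements

Fix $\tau\in(0,1)$, and put $k=\lfloor\tau n\rfloor$ and $S=N_k$. Define the forms
$$q_l(u)=u^\top(l\Sigma)^{-1}u+\frac{\|L_\theta u\|^2}{\log^4n}+\frac{\|L_{\tilde\theta}u\|^2}{\sigma^2}.$$
They are determined by $(\theta,\mathcal O)$, and $q_n\le q_{n-k}$.

Let $\Lambda$ be a sublattice of $\Lambda_A$ of largest rank $\rho$ among those that are smooth for $q_{n-k}$. Break ties by a fixed enumeration. On $\mathcal E$ we have (13) and $\|\tilde\theta-\vartheta\|_\infty=\tilde O(1/n)$. With (11), these give
$$q_{n-k}(u)\le K\big(\|w(u)\|^2/n+\|L_\vartheta u\|^2/\sigma^2\big).$$
By Lemma 7, $\rho\ge D-r(A)-o(n)$ w.h.p.

Give the adversary still more, namely $\bar{\mathcal O}=(\mathcal O,\ N\bmod\Lambda)$. As in (4), $kI(X^1;Y)\le I(S;Y)$. Since $S\to N\to\bar{\mathcal O}$ is a Markov chain,
$$kI(X^1;Y)\le I(S;\bar{\mathcal O})+H(Y\mid\mathcal O)=I(S;N)-I(S;N\mid\bar{\mathcal O})+o_P(n).\tag{14}$$

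The channel from $N$ to $\bar{\mathcal O}$ makes sense for all $N\in\mathbb Z^D$. If $N$ had law $Q_n$, its posterior given $\bar{\mathcal O}$ would be a discrete Gaussian with form $q_n$ on a coset of $\Lambda$. If $N-S$ had law $Q_{n-k}$ independently of $S$, the posterior of $N$ given $(\bar{\mathcal O},S)$ would be such a law with form $q_{n-k}$.

By the chain rule and Lemma 4, the true posteriors have expected divergence $o(n)$ from these two laws. Apply Lemma 8 to each, average, and let $s\to0$ slowly. The terms in $\rho$ cancel, leaving
$$I(S;N\mid\bar{\mathcal O})=H(N\mid\bar{\mathcal O})-H(N\mid\bar{\mathcal O},S)=\mathbb E\Big[\log\frac{\det_{q_{n-k}}\Lambda}{\det_{q_n}\Lambda}\,\Big|\,\theta\Big]+o(n).\tag{15}$$

The logarithm in (15) is always nonnegative. Let $E=\operatorname{span}\Lambda\cap\ker L_{\tilde\theta}$. The map $L_{\tilde\theta}$ has rank at most $C-|A|$ on $V_A^\perp$. So w.h.p.
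$$\dim E\ge\rho-(C-|A|)\ge D-C_{\gamma^+}-o(n).$$
On $\mathcal E$, every $u\in E$ satisfies $\|L_\theta u\|\le Kn^{-1/2}\|u\|\log n$ by (13). Hence $q_{n-k}(u)/q_n(u)=(1-\tau)^{-1}+o(1)$ uniformly on $E\setminus\{0\}$.

By Courant–Fischer, at least $\dim E$ eigenvalues of $q_{n-k}$ relative to $q_n$ on $\operatorname{span}\Lambda$ are at least $(1-\tau)^{-1}-o(1)$. The others are at least 1. Thus
$$I(S;N\mid\bar{\mathcal O})\ge\frac{D-C_{\gamma^+}}2\log\frac1{1-\tau}-o_P(n).$$
Combining this with (4) and (14) gives
$$I(X^1;Y)\le\frac{C_{\gamma^+}}{2n}\cdot\frac1\tau\log\frac1{1-\tau}+o_P(1).$$
Let $\tau\downarrow0$ and $\gamma^+\downarrow\max(\gamma,1)$. Use regularity if $\gamma>1$, and Proposition 1(1) otherwise. ∎

## Appendix G: What About Non-Generic Parameters?

**Proposition 2.** *Let $G$ consist of $O(n)$ disjoint copies of $X_1\to X_3\leftarrow X_2$, with all $\theta_j=1/2$. For every $\gamma>1$,*
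$$\beta_n(\alpha)-\Phi\big(\sqrt{D/n}-z_\alpha\big)\to0.$$

*Proof.* Work in one copy. Let $\hat N$ be the count vector consistent with $Y$ that is closest to the mean, and put $u=\hat N-N$. Then $\|u\|\le2\|N-\mathbb EN\|$, so $\|u\|^2/n$ is uniformly integrable.

By (5), $L_{\hat\theta}u\to0$. For large $n$ this forces $u_{\{1\}}=u_{\{2\}}=0$. So $\langle\mathbf b_j,u\rangle=\pm u_{\{1,2\}}$ for each of the four entries of $X_3$, and $(2\hat\theta_j-1)u_{\{1,2\}}$ is within $o(1)$ of an integer.

The variables $\sqrt n(2\hat\theta_j-1)$ converge to independent nondegenerate Gaussians $g_j$. In any joint subsequential limit, $u_{\{1,2\}}/\sqrt n$ tends to a variable $t$ with $g_jt\in\mathbb Z$ for all four $j$. Ratios of distinct $g_j$ are almost surely irrational, so $t=0$. By (5) again, $u/\sqrt n\to0$ in probability, and hence $\mathbb E\|u\|^2=o(n)$.

Summing over the copies gives the conclusion of Lemma 1 with $\Pi=I$. Equation (4) gives the conclusion of Lemma 2 with $D$ in place of $C_\gamma$. The proof of Theorem 1 now applies unchanged. ∎
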